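\documentclass[final,onefignum,onetabnum]{siamart171218}
\usepackage{amsfonts,amssymb,booktabs}
\newsiamremark{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}

\title{On the critical stepsize of the global randomized average block Kaczmarz algorithm: a sharp logarithmic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global randomized average block Kaczmarz algorithm of Niu and Zheng solves a consistent equation $AXB=C$ by sampling rows of $A$ and columns of $B$ independently. Its known stepsize range and convergence rate are products of a factor for $A$ and a factor for $B$. We study how far such estimates can be improved. The exact mean square stability thresholds of the two one-sided iterations predict a critical stepsize for the matrix equation, and we show that this prediction can be too large by an unbounded factor. If the blocks on one side have size at most $\tau$, with the other side and the dimensions unrestricted, then for all large $\tau$ the worst factor lies between $\frac1\pi\ln(10\tau\ln\tau)$ and $\frac1\pi\ln(11\tau\ln\tau)$. It is still of order $\ln\tau$ when both block sizes are at most $\tau$. For each row sampling of $A$, we find the exact worst factor over all $B$ and all column samplings. We also construct equations for which a constant stepsize smaller than the prediction by this logarithmic factor gives almost sure divergence, and for which no deterministic stepsize sequence improves the exponent of our convergence estimate by more than a constant factor.
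\end{abstract}

\begin{keywords}
Matrix equations, Average block Kaczmarz, Critical stepsize, Lower bounds, Completely positive maps
\end{keywords}

\begin{AMS}
15A24, 65F10, 65F45, 42A82
\end{AMS}

\section{Introduction}
Let $A\in\R^{m\times p}$, $B\in\R^{q\times n}$ and $C\in\R^{m\times n}$ be such that
\begin{equation}\label{eq:axb}
AXB=C
\end{equation}
is consistent, and let $X_*=A^\dag CB^\dag$. Building on the randomized Kaczmarz method \cite{SV} and its averaged block version \cite{Necoara}, Niu and Zheng \cite{NZ} introduced the global randomized average block Kaczmarz (GRABK) algorithm
\begin{equation}\label{eq:grabk}
X_{k+1}=X_k+\alpha_k\sum_{i\in I_k,\,j\in J_k}u_iv_j
\frac{A_{i,:}^T(C_{ij}-A_{i,:}X_kB_{:,j})B_{:,j}^T}{\|A_{i,:}\|^2\|B_{:,j}\|^2}.
\end{equation}
The index sets $I_k$ and $J_k$ are drawn independently from fixed distributions. Throughout this paper the weights $(u_i)_{i\in I_k}$ and $(v_j)_{j\in J_k}$ are positive, sum to one, and depend only on their own block.

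For partitions with probabilities and weights proportional to squared norms, and for $0<\eta<2$, it is shown in \cite[Remark 3.2]{NZ} that the constant stepsize $\alpha=\eta/(\beta_{\max}^2(A)\beta_{\max}^2(B))$ gives the mean square convergence factor
\begin{equation}\label{eq:nz}
1-\eta(2-\eta)\frac{\sigma_{\min}^2(A)}{\|A\|_F^2\beta_{\max}^2(A)}\,
\frac{\sigma_{\min}^2(B)}{\|B\|_F^2\beta_{\max}^2(B)}.
\end{equation}
Here $\beta_{\max}$ is the largest ratio of the spectral norm of a block to its Frobenius norm. Niu and Zheng point out that larger stepsizes may also converge \cite[Remark 3.3]{NZ}. This raises the question of which quantities can replace $\beta_{\max}^2(A)$ and $\beta_{\max}^2(B)$. We want to keep one factor for each matrix, because the purpose of the method is to avoid working with their Kronecker product.

Later methods for \eqref{eq:axb} include sketch-and-project \cite{Bao}, alternating \cite{WZT}, and cyclic and greedy \cite{WLQH} iterations. For linear systems, Du and Sun \cite{DS} and Han and Xie \cite{HX} analyzed pseudoinverse-free iterations with general samplings. Without momentum, their estimates, like \eqref{eq:nz}, come from a contraction in a single step. The exact stability threshold of such an iteration is known from work on stochastic gradient descent by D\'efossez and Bach \cite{DB} and by Mulayoff and Michaeli \cite{MM}. For \eqref{eq:grabk}, however, it is an eigenvalue problem of order $p^2q^2$, and these results do not relate it to the thresholds for $A$ and $B$ separately.

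A related question has been studied in quantum information theory. There a contraction coefficient defined by the geometric mean tensorizes \cite{CL}, and Cao \cite{Cao} recently gave counterexamples for certain other means. These works concern different constants and do not determine the worst possible failure. In this paper we determine the worst failure of the product rule for the GRABK stepsize, up to a small additive constant.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite order, and $\langle Y,Z\rangle=\tr(Y^*Z)$. Linear maps on matrices act on complex matrices, and their norms are induced by $\|\cdot\|_F$. Let
\[
H=\sum_{i\in I_k}u_i\frac{A_{i,:}^TA_{i,:}}{\|A_{i,:}\|^2},\qquad
K=\sum_{j\in J_k}v_j\frac{B_{:,j}B_{:,j}^T}{\|B_{:,j}\|^2}.
\]
If $e_k$ is obtained by stacking the rows of $X_k-X_*$, then \eqref{eq:grabk} reads
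\begin{equation}\label{eq:err}
e_{k+1}=(I-\alpha_kH\otimes K)e_k,
\end{equation}
with fresh copies of $H$ and $K$ in each step. The factors of a Kronecker product of random matrices are always independent. The \emph{one-sided iterations} are the average block Kaczmarz methods for linear systems with matrices $A$ and $B^T$. They multiply the error by $I-\alpha H$ and $I-\alpha K$.

We assume $\E H\succ0$ and $\E K\succ0$. If $X_0=0$ and every row and column can be sampled, this is achieved by restricting to the ranges of $A^T$ and $B$.

A \emph{sampling} is a real positive semidefinite random matrix with finitely many values and positive definite mean. Let $\cS_\tau$ be the class of samplings, of any order, whose values have trace one and rank at most $\tau$, and let $\cS=\bigcup_\tau\cS_\tau$. Blocks of size at most $\tau$ give $H\in\cS_\tau$. Conversely, suppose that $H\in\cS_\tau$ takes the values $H_r$ with probabilities $\omega_r$. Form $A$ from blocks $A_r$ of $\tau$ nonzero rows with $A_r^TA_r=\omega_rH_r$. The probabilities and weights used in \eqref{eq:nz} then produce $H$. Thus all our examples belong to the setting of \cite[Remark 3.2]{NZ}.

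For a sampling $H$ with mean $M$, put
\[
\Phi(Y)=\E[HYH],\quad \cM(Y)=\tfrac12(MY+YM),\quad
\mu(H)=\lambda_{\min}(M),\quad b(H)=\max_r\|H_r\|,
\]
and define
\begin{equation}\label{eq:lg}
\ell(H)=\max_{Y\ne0}\frac{\langle Y,\Phi(Y)\rangle}{\langle Y,\cM(Y)\rangle},\qquad
g(H)=\max_{Y\ne0}\frac{\langle Y,\Phi(Y)\rangle}{\langle Y,M^{1/2}YM^{1/2}\rangle}.
\end{equation}
In the setting of \eqref{eq:nz}, $\mu(H)=\sigma_{\min}^2(A)/\|A\|_F^2$ and $b(H)=\beta_{\max}^2(A)$.

\subsection{Completely positive maps}
A map $\Psi(Z)=\sum_rP_rZP_r^*$ is called completely positive. Such maps preserve the order $\preceq$, and their adjoints and compositions are completely positive. We need two standard facts of Perron--Frobenius type (cf.\ \cite{EH}), and include the short proof.

\begin{lemma}\label{lem:cp}
\textup{(i)} If $\Psi_t$ is a bounded continuous family of completely positive maps and $c\in L^1(\R)$, then $\|\int c(t)\Psi_t\,dt\|\le\|\int|c(t)|\Psi_t\,dt\|$.

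\textup{(ii)} A self-adjoint completely positive map $\Psi$ has an eigenvector $W\succeq0$ with eigenvalue $\|\Psi\|$. If the $P_r$ are real, then $W$ can be taken real.
\end{lemma}
\begin{proof}
Let $|Z|=(Z^*Z)^{1/2}$. By the singular value decomposition, $Z=Z_1Z_2^*$ with $Z_1Z_1^*=|Z^*|$ and $Z_2Z_2^*=|Z|$. Factor $Y$ in the same way. Since $\langle Y,PZP^*\rangle=\langle Y_2^*PZ_2,Y_1^*PZ_1\rangle$, we get
\[
|\langle Y,\Psi(Z)\rangle|\le\tfrac12\langle|Y|,\Psi(|Z|)\rangle+\tfrac12\langle|Y^*|,\Psi(|Z^*|)\rangle.
\]
The matrices $Z$, $|Z|$ and $|Z^*|$ have the same Frobenius norm, so integration gives (i). For (ii), let $Y=Z$ be a unit eigenvector for an eigenvalue of largest modulus. Then $|Z|$ or $|Z^*|$ has Rayleigh quotient $\|\Psi\|$ and is therefore an eigenvector. In the real case, take its real part.
\end{proof}

\subsection{Contributions}
The critical stepsizes of the one-sided iterations are $2/\ell(H)$ and $2/\ell(K)$, and that of GRABK is $2/\ell(H\otimes K)$. The natural sharp form of \eqref{eq:nz} would follow from the product rule $\ell(H\otimes K)=\ell(H)\ell(K)$. This rule is correct when either side is deterministic or uses blocks of size one. In general we prove
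\[
\ell(H)\ell(K)\le\ell(H\otimes K)\le g(H)\ell(K),
\]
and we show that for \emph{every} $H$ the factor $g(H)$ is the smallest one valid for all $K\in\cS$. The worst loss for row blocks of size at most $\tau$ is
\[
\Gamma(\tau)=\sup_{H\in\cS_\tau,\ K\in\cS}\frac{\ell(H\otimes K)}{\ell(H)\ell(K)}.
\]
Our main result is that, for all sufficiently large $\tau$,
\begin{equation}\label{eq:main}
\frac1\pi\ln(10\,\tau\ln\tau)<\Gamma(\tau)<\frac1\pi\ln(11\,\tau\ln\tau).
\end{equation}
With both samplings in $\cS_\tau$, the loss can still exceed $\frac15\ln\tau$ for large $\tau$.

The upper bounds give a convergence estimate whose stepsize range and convergence factor are at least as good as those in \eqref{eq:nz}, at the price of a prefactor $\sqrt{pq}$. On our examples the range is larger, by a factor of order $\tau^2/\ln\tau$, than any range based on one-step decrease of the mean square error. Finally, we show that the lower bounds persist for almost sure divergence and for the rates attainable with deterministic stepsize sequences. Stepsizes that depend on the iterates or on the sampled blocks, such as the adaptive rule of \cite{NZ}, are not covered.

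\subsection{Outline}
\Cref{sec:upper} proves the upper bounds and the convergence estimate. \Cref{sec:lower} constructs the examples and proves the lower bounds. \Cref{sec:num} evaluates the bounds for moderate block sizes, and \Cref{sec:con} concludes.

\section{The critical stepsize of the GRABK algorithm}\label{sec:upper}
We begin with the meaning of $\ell$. The threshold in the following lemma is due to \cite{DB,MM}. We prove it in the form that we need.

\begin{lemma}\label{lem:thr}
Let $G$ be a sampling of order $N$, let $\alpha>0$, and let $e_{k+1}=(I-\alpha G)e_k$ with independent copies of $G$. Let $\rho$ be the norm of $\cT_\alpha(Y)=\E[(I-\alpha G)Y(I-\alpha G)]$. Then
\begin{equation}\label{eq:rho}
\rho^k\le\max_{\|e_0\|=1}\E\|e_k\|^2\le\sqrt N\rho^k,
\end{equation}
and $\rho-1$ has the sign of $\alpha\ell(G)-2$. If $\bar\ell\ge\ell(G)$ and $\alpha=\eta/\bar\ell$ with $0<\eta<2$, then $\rho\le1-\eta(2-\eta)\mu(G)/\bar\ell$.
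\end{lemma}
\begin{proof}
We have $\E\|e_k\|^2=\langle I,\cT_\alpha^k(e_0e_0^T)\rangle$, which gives the upper bound. By \Cref{lem:cp}, $\rho$ is the largest eigenvalue of $\cT_\alpha$ and has a real eigenvector $W\succeq0$ of trace one. Writing $W$ as a convex combination of matrices $e_0e_0^T$ with $\|e_0\|=1$ gives the lower bound. The statement about the sign follows from $\cT_\alpha-I=\alpha(\alpha\Phi-2\cM)$. Finally, $\Phi\preceq\bar\ell\cM$ and $\cM\succeq\mu(G)I$ as self-adjoint operators, so $\cT_\alpha\preceq(1-\alpha(2-\eta)\mu(G))I$.
\end{proof}

Next we express $\ell$ and $g$ through one family of maps. Choose an orthonormal basis in which $M=\diag(a_i)$, and put $x_{ij}=\frac12\ln(a_i/a_j)$. Let $\cD$ be the self-adjoint map that multiplies the $(i,j)$ entry of a matrix by $x_{ij}$. With $\tilde H_r=M^{-1/4}H_rM^{-1/4}$, define
\[
\cV(Y)=\bigoplus_r\omega_r^{1/2}\tilde H_r^{1/2}Y\tilde H_r^{1/2},\qquad
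\cN[f]=\cV f(\cD)\cV^*.
\]
The map $\cV$ is completely positive. Since $e^{\ii t\cD}(Y)=M^{\ii t/2}YM^{-\ii t/2}$,
\begin{equation}\label{eq:cpt}
\cN[e^{\ii tx}]\text{ is completely positive for every }t\in\R.
\end{equation}
Moreover, $\|\cV(M^{1/4}YM^{1/4})\|_F^2=\langle Y,\Phi(Y)\rangle$. Hence, for a positive function $f$,
\[
\|\cN[f]\|=\|\cV f(\cD)^{1/2}\|^2
=\max_{Y\ne0}\frac{\langle Y,\Phi(Y)\rangle}{\sum_{i,j}\sqrt{a_ia_j}\,|Y_{ij}|^2/f(x_{ij})}.
\]
Now $\sqrt{a_ia_j}\cosh x_{ij}=(a_i+a_j)/2$. Also $\langle Y,\Phi(Y)\rangle$ is at most $b(H)\tr(Y^*MY)$ and at most $b(H)\tr(YMY^*)$. Therefore
\begin{equation}\label{eq:norms}
\|\cN[1]\|=g(H),\qquad\|\cN[\sech]\|=\ell(H),\qquad\|\cN[e^{\pm x}]\|\le b(H).
\end{equation}
In particular $\ell(H)\le g(H)$ and $\ell(H)\le b(H)$. Taking $Y=I$ in \eqref{eq:lg} shows that
\begin{equation}\label{eq:tau}
1/\tau\le\ell(H)\le b(H)\le1\qquad\text{for }H\in\cS_\tau.
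\end{equation}

For $Z$ with $\|Z\|_F=1$, we call $\nu=\sum_{i,j}|(\cV^*Z)_{ij}|^2\delta_{x_{ij}}$ a \emph{test measure} of $H$. It satisfies $\int f\,d\nu=\langle Z,\cN[f]Z\rangle$.

For a Kronecker product we have, up to a reordering of indices, $\cV_{H\otimes K}=\cV_H\otimes\cV_K$ and $\cD_{H\otimes K}=\cD_H\otimes I+I\otimes\cD_K$. Testing $\cN_{H\otimes K}[\sech]$ on $Z\otimes Z'$ thus gives
\begin{equation}\label{eq:test}
\ell(H\otimes K)\ge\iint\sech(x+y)\,d\nu(x)\,d\nu'(y)
\end{equation}
for all test measures $\nu$ of $H$ and $\nu'$ of $K$. This shows how the product rule can fail. A pair of very different eigenvalues of $\E H$ has a small weight in $\ell(H)$, but its ratio can be cancelled by a pair of eigenvalues of $\E K$. The next theorem bounds this effect.

\begin{theorem}\label{th:upper}
All samplings $H$ and $K$ satisfy
\begin{equation}\label{eq:prod}
\ell(H)\ell(K)\le\ell(H\otimes K)\le g(H)\ell(K).
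\end{equation}
If $H\in\cS_\tau$ with $\tau\ge2$, then
\begin{equation}\label{eq:U}
g(H)\le U(\tau)\ell(H),\qquad
U(\tau)=\frac1\pi\Big(1+\frac1{\ln\tau}\Big)\ln(1+4\tau\ln\tau).
\end{equation}
\end{theorem}
\begin{proof}
The space of solutions of $\Phi(Y)=\ell(H)\cM(Y)$ is closed under $Y\mapsto Y^*$, so $\ell(H)$ is attained at a Hermitian $Y$. For such $Y$ the quotient in \eqref{eq:lg} is $\E\tr(YHYH)/\tr(MY^2)$. This expression is multiplicative under Kronecker products, which proves the first inequality.

For the second we use the Fourier transform
\begin{equation}\label{eq:ft}
\sech x=\frac12\int_\R\sech(\pi t/2)\,e^{\ii tx}\,dt.
\end{equation}
A translation of $\sech$ multiplies the positive weight in \eqref{eq:ft} by a function of modulus one. By \eqref{eq:cpt} and \Cref{lem:cp}(i), it follows that $\|\cN_K[\sech(x+\cdot)]\|\le\ell(K)$ for every $x\in\R$. If $\Pi_x$ are the spectral projections of $\cD_H$, then
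\[
\cN_{H\otimes K}[\sech]=\sum_x\cV_H\Pi_x\cV_H^*\otimes\cN_K[\sech(x+\cdot)]
\preceq\cV_H\cV_H^*\otimes\ell(K)I.
\]
Taking norms proves \eqref{eq:prod}.

To prove \eqref{eq:U}, use \Cref{lem:cp}(ii) to choose a unit $Z\succeq0$ with $\cN[1]Z=g(H)Z$. By \eqref{eq:cpt} and \eqref{eq:norms}, its test measure satisfies
\[
\nu(\R)=g(H),\quad\int e^{\ii tx}d\nu\ge0,\quad
\int\sech x\,d\nu\le\ell(H),\quad\int e^{\pm x}d\nu\le b(H).
\]
For $T>0$, the Poisson summation formula and \eqref{eq:ft} give
\[
\frac\pi T\sum_{j\in\mathbb Z}\sech(\pi^2j/T)\,e^{2\pi\ii jx/T}
=\sum_{k\in\mathbb Z}\sech(x+kT)\le\sech x+\frac{2(e^x+e^{-x})}{e^T-1},
\]
where we used $\sech y\le2e^{\pm y}$. Integrate against $\nu$. Every term on the left has a nonnegative integral, so keeping only $j=0$ yields
\[
\frac\pi T\,g(H)\le\ell(H)+\frac{4b(H)}{e^T-1}.
\]
By \eqref{eq:tau}, $b(H)\le\tau\ell(H)$. The choice $T=\ln(1+4\tau\ln\tau)$ gives \eqref{eq:U}.
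\end{proof}

The periodization in the last step is borrowed from Tur\'an's extremal problem for positive definite functions, where it goes back to Siegel \cite{Siegel}; see also \cite{KR}. Combining \Cref{th:upper} with \Cref{lem:thr}, and using the symmetry between $H$ and $K$, we obtain the following estimate.

\begin{corollary}\label{cor:rate}
Let $H,K\in\cS$ and $\bar\ell\ge\min\{g(H)\ell(K),\ell(H)g(K)\}$. If one of the samplings lies in $\cS_\tau$ with $\tau\ge2$, one may take $\bar\ell=U(\tau)\ell(H)\ell(K)$. For $0<\eta<2$, the GRABK iterates with stepsize $\eta/\bar\ell$ satisfy
\begin{equation}\label{eq:rate}
\E\|X_k-X_*\|_F^2\le\sqrt{pq}\Big(1-\eta(2-\eta)\frac{\mu(H)\mu(K)}{\bar\ell}\Big)^k\|X_0-X_*\|_F^2.
\end{equation}
\end{corollary}

\begin{remark}\label{re:chi}
Let $\chi(H)=\|M^{-1/2}\E[H^2]M^{-1/2}\|$. Expanding $\E\|e_1\|^2$ shows that one step of \eqref{eq:err} reduces every nonzero error in mean square if and only if $0<\alpha<2/(\chi(H)\chi(K))$. No argument based on such a decrease can give a larger range. We have
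\[
\ell(H)\le g(H)\le\chi(H)\le b(H).
\]
For the middle inequality, note that $\cV^*\cV(M^{1/2})=M^{-1/4}\E[H^2]M^{-1/4}\preceq\chi(H)M^{1/2}$, and take the inner product with a positive semidefinite top eigenvector of $\cV^*\cV$. Thus \Cref{cor:rate} with $\bar\ell=g(H)\ell(K)$ covers all these stepsizes, and its convergence factor is at most \eqref{eq:nz}. If $H$ is deterministic or lies in $\cS_1$, then $\ell(H)=b(H)$, so the product rule holds for every $K$.
\end{remark}

\section{Lower bounds for the GRABK algorithm}\label{sec:lower}
In Tur\'an's problem on an interval, the extremal function is a triangle. We therefore look for samplings with an approximately triangular test measure. For $L>0$ put
\[
S(L)=4\sinh^2(L/2),\qquad Q(L)=\int_\R(L-|x|)_+\sech x\,dx.
\]
We have $\int\sech x\,dx=\pi$ and $\int|x|\sech x\,dx=4c_0$, where $c_0=0.915965\ldots$ is Catalan's constant. Since $(L-|x|)_+=L-|x|+(|x|-L)_+$,
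\begin{equation}\label{eq:Q}
0<Q(L)-(\pi L-4c_0)<4e^{-L}.
\end{equation}
We call $L$ \emph{admissible} for $\tau$ if $S(L)\le(\tau-1)Q(L)$. Every $L$ is admissible for all large $\tau$.

\begin{lemma}\label{lem:fam}
Let $L$ be admissible for $\tau$. There are samplings $H_{L,N}\in\cS_\tau$ with test measures $\nu_{L,N}$ supported in $[-L,L]$ such that, as $N\to\infty$,
\[
\ell(H_{L,N})\to\frac{Q(L)}{S(L)},\qquad
\nu_{L,N}\to\frac{(L-|x|)_+}{S(L)}\,dx\quad\text{weakly}.
\]
\end{lemma}
\begin{proof}
Divide $[-L/2,L/2]$ into $N$ equal intervals with midpoints $s_1,\dots,s_N$. Put
\[
c=\frac1N\sum_ie^{s_i}=\frac1N\sum_ie^{-s_i},\qquad
h_i=\Big(\frac{e^{s_i}}{Nc}\Big)^{1/2},\qquad D=\diag(e^{2s_i}).
\]
Then $\|h\|=1$ and $h^TD^{-1}h=1$. Hence $D-hh^T\succeq0$, and we can write $D-hh^T=\frac1N\sum_{j=1}^Nz_jz_j^T$ with $z_j\in\R^N$. For $0<\varepsilon<1$ let
\[
H'=\begin{cases}
hh^T&\text{with probability }\varepsilon,\\
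\frac{\varepsilon}{1-\varepsilon}z_jz_j^T&\text{with probability }\frac{1-\varepsilon}N,\quad j=1,\dots,N,
\end{cases}
\]
so that $\E H'=\varepsilon D$. Complete the trace to one by setting
\[
H=H'\oplus H'',\qquad H''=\frac{1-\tr H'}{\tau-1}\,I_{\tau-1}.
\]
For small $\varepsilon$ we have $H\in\cS_\tau$, and $\E H$ is diagonal.

Let $H_0=hh^T\oplus0$ be the value of probability $\varepsilon$, and let $u=N^{-1/2}(1,\dots,1)^T\oplus0$. Then $\tilde H_0=\varepsilon^{-1/2}c^{-1}uu^T$. Take $Z$ equal to $uu^T$ in the corresponding block and zero elsewhere. Then $\cV^*Z=c^{-1}uu^T$, so
\begin{equation}\label{eq:nuN}
\nu_{L,N}=\frac1{(Nc)^2}\sum_{i,j=1}^N\delta_{s_i-s_j}
=\sum_{i,j=1}^N\frac{\varepsilon h_i^2h_j^2}{\sqrt{a_ia_j}}\,\delta_{x_{ij}}
\end{equation}
is a test measure, and it does not depend on $\varepsilon$. Since $c^2\to S(L)/L^2$, convergence of Riemann sums gives the stated weak limit.

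The iteration with matrix $I-\alpha H$ converges in mean square if and only if both of its components do. By \Cref{lem:thr}, $\ell(H)=\max\{\ell(H'),\ell(H'')\}$. Admissibility gives $\ell(H'')\le b(H'')\le1/(\tau-1)\le Q(L)/S(L)$. For fixed $N$ and $\varepsilon\to0$,
\[
\ell(H')=\max_{Y\ne0}\frac{|h^TYh|^2+O(\varepsilon)\|Y\|_F^2}{\frac12\sum_{i,j}(e^{2s_i}+e^{2s_j})|Y_{ij}|^2}
\to\sum_{i,j}\frac{2h_i^2h_j^2}{e^{2s_i}+e^{2s_j}}=\int\sech x\,d\nu_{L,N},
\]
by the Cauchy--Schwarz inequality and its case of equality. Choose $\varepsilon$ so small that $\ell(H')$ is within $1/N$ of this limit, and call the resulting sampling $H_{L,N}$. The last integral tends to $Q(L)/S(L)$ as $N\to\infty$, which completes the proof.
\end{proof}

\subsection{Lower bounds with constant stepsize}
We first show that this one family attains \eqref{eq:prod} in the limit against every $H$.

\begin{theorem}\label{th:each}
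For every sampling $H$,
\[
\sup_{K\in\cS}\frac{\ell(H\otimes K)}{\ell(K)}=g(H).
\]
\end{theorem}
\begin{proof}
By \Cref{th:upper} the supremum is at most $g(H)$. Put
\[
\varphi_L(x)=\frac1{Q(L)}\int_\R(L-|y|)_+\sech(x+y)\,dy.
\]
Then $0\le\varphi_L\le\pi L/Q(L)$. Dividing the integral and $Q(L)$ by $L$ shows that $\varphi_L(x)\to1$ for every $x$ as $L\to\infty$. Let $\nu$ be a test measure of $H$ with total mass $g(H)$. Given $L$, choose a block size for which it is admissible. By \eqref{eq:test} and \Cref{lem:fam},
\[
\liminf_{N\to\infty}\frac{\ell(H\otimes H_{L,N})}{\ell(H_{L,N})}\ge\int\varphi_L\,d\nu.
\]
The right side tends to $g(H)$ as $L\to\infty$.
\end{proof}

The idea of a universal partner whose spectrum is nearly invariant under scaling comes from the embezzling states of van Dam and Hayden \cite{vDH}. A logarithmic gap between arithmetic and geometric means of quadratic forms was suggested by Junge's work on operator spaces \cite{Junge}. We use no result of these papers. We can now prove the main theorem.

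\begin{theorem}\label{th:main}
If $\tau\ge2$ and $L$ is admissible for $\tau$, then
\begin{equation}\label{eq:finite}
L^2/Q(L)\le\Gamma(\tau)\le U(\tau).
\end{equation}
As $\tau\to\infty$,
\begin{equation}\label{eq:asym}
\ln(\pi e^{4c_0/\pi})-o(1)\le\pi\Gamma(\tau)-\ln(\tau\ln\tau)\le\ln(4e)+o(1).
\end{equation}
In particular, \eqref{eq:main} holds for all large $\tau$. Moreover, there are $H,K\in\cS_\tau$ with
\begin{equation}\label{eq:equal}
\ell(H\otimes K)\ge\Big(\frac2{3\pi}-o(1)\Big)(\ln\tau)\,\ell(H)\ell(K).
\end{equation}
\end{theorem}
\begin{proof}
The upper bounds follow from \Cref{th:upper} and $\pi U(\tau)=\ln(4\tau\ln\tau)+1+o(1)$.

For the lower bounds take $H=H_{L,N}$ and $K=H_{L',N}$, and let
\begin{equation}\label{eq:l0}
\ell_0=\iint\sech(x+y)\,d\nu_{L,N}(x)\,d\nu_{L',N}(y).
\end{equation}
By \eqref{eq:test}, $\ell(H\otimes K)\ge\ell_0$. By \Cref{lem:fam}, as $N\to\infty$,
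\[
\frac{\ell_0}{\ell(H)\ell(K)}\to J(L,L'):=\frac1{Q(L)}\int_\R(L-|x|)_+\varphi_{L'}(x)\,dx.
\]
Dominated convergence gives $J(L,L')\to L^2/Q(L)$ as $L'\to\infty$. This proves \eqref{eq:finite}.

Now let $L=\ln(\pi\tau\ln\tau)$. For large $\tau$, \eqref{eq:Q} gives
\[
(\tau-1)Q(L)\ge(\tau-1)(\pi\ln\tau+\pi\ln\ln\tau-4c_0)\ge\pi\tau\ln\tau=e^L\ge S(L),
\]
so $L$ is admissible. Again by \eqref{eq:Q}, $\pi L^2/Q(L)=L+4c_0/\pi+o(1)$. This proves \eqref{eq:asym}. Since $\pi e^{4c_0/\pi}=10.08\ldots$ and $4e=10.87\ldots$, \eqref{eq:main} follows.

Finally take $L'=L$, so that both samplings lie in $\cS_\tau$. The substitution $x=Ls$, $y=z-Ls$ gives
\[
J(L,L)=\frac{L^3}{Q(L)^2}\int_\R\sech z\int_\R(1-|s|)_+\big(1-|s-z/L|\big)_+\,ds\,dz.
\]
The double integral tends to $2\pi/3$ as $L\to\infty$. Hence $J(L,L)\sim2L/(3\pi)$, which proves \eqref{eq:equal}.
\end{proof}

\begin{remark}\label{re:gain}
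The samplings in \eqref{eq:equal} satisfy $\E[H^2]\succeq\varepsilon hh^T\oplus0$ and $h^TD^{-1}h=1$, so $\chi(H)=b(H)=1$. Thus \eqref{eq:nz}, and every estimate based on one-step decrease, requires $\alpha<2$. On the other hand, $\ell(H)\sim1/\tau$ when $N$ is chosen large enough. \Cref{cor:rate} then allows stepsizes up to $(2\pi-o(1))\tau^2/\ln\tau$, and it improves the exponent in \eqref{eq:nz} by a factor of order $\tau^2/\ln\tau$. By \eqref{eq:equal}, mean square convergence fails beyond $(3\pi+o(1))\tau^2/\ln\tau$, although the product rule predicts $(2+o(1))\tau^2$.
\end{remark}

\subsection{Varying stepsizes and almost sure divergence}
Mean square divergence can be caused by rare events, and a restriction on constant stepsizes can sometimes be avoided by varying them. We now modify the examples to exclude both possibilities, without changing the block sizes.

\begin{theorem}\label{th:robust}
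Let $\tau$ be sufficiently large and $\Lambda=\frac1\pi\ln(10\tau\ln\tau)$. There are $H\in\cS_\tau$ and $K\in\cS$, of orders $p$ and $q$, with the following properties.

\textup{(i)} If $X_0=0$ and all entries of $X_*$ equal one, then for every deterministic real sequence $(\alpha_k)$ and every $k\ge0$,
\[
\E\|X_k-X_*\|_F^2\ge\frac1{pq}\exp\Big(-\frac{5k\,\mu(H)\mu(K)}{\Lambda\,\ell(H)\ell(K)}\Big)\|X_0-X_*\|_F^2.
\]

\textup{(ii)} There is a constant stepsize $0<\alpha<2/(\Lambda\ell(H)\ell(K))$ such that, for every initial error outside a proper subspace,
\[
\liminf_{k\to\infty}\tfrac1k\ln\|X_k-X_*\|_F>0\quad\text{almost surely}.
\]

With $\Lambda=\frac15\ln\tau$, the same holds with both $H$ and $K$ in $\cS_\tau$.
\end{theorem}
\begin{proof}
For either value of $\Lambda$, the proof of \Cref{th:main} provides $H=H_{L,N}$ and $K_0=H_{L',N}$ in the required classes for which the number \eqref{eq:l0} satisfies
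\begin{equation}\label{eq:strict}
\ell(H\otimes K_0)\ge\ell_0>\Lambda\ell(H)\ell(K_0).
\end{equation}
Fix this pair and put $G=H\otimes K_0$. In the rest of the proof, $M=\diag(a_i)$, $\mu$, $\Phi$, $\cM$ and $\cT_\alpha$ refer to $G$.

Let $\xi$ be uniform on $\{\pm d^{-1/2}\}^d$, where $d$ will be large, and set $K=K_0\otimes\xi\xi^T$. This preserves ranks and traces, and $\mu(H)\mu(K)=\mu/d$. Since $\xi\xi^T\in\cS_1$, \Cref{re:chi} gives $\ell(K)=\ell(K_0)$. Reshape the error into a matrix $F_k$ with $d$ columns. Then \eqref{eq:err} becomes $F_{k+1}=F_k-\alpha_kGF_k\xi\xi^T$. With $y=F_k\xi$, it follows that
\begin{equation}\label{eq:lift}
F_{k+1}F_{k+1}^T=F_kF_k^T-yy^T+(I-\alpha_kG)yy^T(I-\alpha_kG).
\end{equation}

\emph{Proof of} (i). We compare the second moment with an entrywise positive matrix and follow a weighted geometric mean of its entries.

With some probability $\omega=\varepsilon\varepsilon'$, both $H$ and $K_0$ take the value singled out in the proof of \Cref{lem:fam}. On this event $G=vv^T$ for a fixed entrywise nonnegative vector $v$. Put $\Phi_0(Y)=\omega vv^TYvv^T$. Let $Y$ be the matrix of unit Frobenius norm whose entries are a positive multiple of $v_iv_j/(a_i+a_j)$, and let $\kappa=\langle Y,\cM(Y)\rangle\ge\mu$. By \eqref{eq:nuN} and \eqref{eq:l0},
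\[
\frac{\langle Y,\Phi_0(Y)\rangle}{\kappa}=\sum_{i,j}\frac{2\omega v_i^2v_j^2}{a_i+a_j}=\ell_0.
\]
Define probability weights by $w_{ij}=(\mu/\kappa)Y_{ij}^2$, adding the remaining mass $1-\mu/\kappa$ at one position $(i,i)$ with $a_i=\mu$. For an entrywise positive matrix $R$, put $r_{ij}=\Phi_0(R)_{ij}/R_{ij}\ge0$. Then
\begin{equation}\label{eq:w}
\sum_{i,j}w_{ij}(a_i+a_j)\le4\mu,\qquad\sum_{i,j}w_{ij}r_{ij}\ge\mu\ell_0.
\end{equation}
The first inequality follows from the definition of $\kappa$. For the second, regard $\Phi_0$ as a symmetric nonnegative matrix indexed by positions $s,t$. Pairing $(s,t)$ with $(t,s)$ and using the arithmetic--geometric mean inequality gives
\[
\sum_{s,t}(\Phi_0)_{st}Y_s^2\frac{R_t}{R_s}\ge\sum_{s,t}(\Phi_0)_{st}Y_sY_t=\kappa\ell_0.
\]
Let $\bar r=\mu\ell_0/\min\{w_{ij}:w_{ij}>0\}$. The second inequality in \eqref{eq:w} remains true with $\min\{r_{ij},\bar r\}$ in place of $r_{ij}$, because a truncated term of positive weight alone contributes at least $\mu\ell_0$.

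By \eqref{eq:lift}, the matrices $\Sigma_k=\E[F_kF_k^T]$ satisfy
\[
\Sigma_{k+1}=(1-d^{-1})\Sigma_k+d^{-1}\cT_{\alpha_k}(\Sigma_k)
=\Sigma_k+d^{-1}\big(\alpha_k^2\Phi-2\alpha_k\cM\big)(\Sigma_k).
\]
This recursion preserves $\preceq$. Let $\theta=1/10$ and $d\ge10$. Define $R_0=\Sigma_0$ and
\[
R_{k+1}=\Big(1-\frac1{\theta d}\Big)R_k
+\frac{(I-\theta\alpha_kM)R_k(I-\theta\alpha_kM)}{\theta d}
+\frac{(1-\theta)\alpha_k^2}{d}\Phi_0(R_k).
\]
This is the same recursion with $\Phi(R)$ replaced by $\theta MRM+(1-\theta)\Phi_0(R)$. For $R\succeq0$ we have $\Phi(R)\succeq\Phi_0(R)$ and $\Phi(R)-MRM=\E[(G-M)R(G-M)]\succeq0$. By induction, $\Sigma_k\succeq R_k\succeq0$.

All entries of $R_0$ equal $d$. Suppose that $R_k$ is entrywise positive, and form $r_{ij}$ from it. Then
\[
\frac{(R_{k+1})_{ij}}{(R_k)_{ij}}
=1+\frac{-\alpha_k(a_i+a_j)+\theta\alpha_k^2a_ia_j+(1-\theta)\alpha_k^2r_{ij}}d.
\]
If $\alpha_k\le0$ or $\alpha_k\ge2/(\theta\mu)$, every such ratio is at least one. Otherwise it is at least $1+\zeta_{ij}/d$, where
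\[
\zeta_{ij}=-\alpha_k(a_i+a_j)+(1-\theta)\alpha_k^2\min\{r_{ij},\bar r\}.
\]
Here $|\zeta_{ij}|\le c_1$ for a constant $c_1$ independent of $d$, $k$ and the stepsizes. For $d\ge2c_1$ the entries therefore remain positive.

Put $\psi_k=\sum_{i,j}w_{ij}\ln(R_k)_{ij}$. In the first case $\psi_{k+1}\ge\psi_k$. In the second, the truncated form of \eqref{eq:w} and the bound $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ give
\[
\psi_{k+1}-\psi_k\ge\frac\mu d\big((1-\theta)\ell_0\alpha_k^2-4\alpha_k\big)-\frac{c_1^2}{d^2}
\ge-\frac{4\mu}{(1-\theta)\ell_0d}-\frac{c_1^2}{d^2}\ge-\frac{5\mu}{\ell_0d}
\]
for large $d$. No entry of a positive semidefinite matrix exceeds its trace, so
\[
\E\|X_k-X_*\|_F^2=\tr\Sigma_k\ge\tr R_k\ge e^{\psi_k}\ge d\,e^{-5k\mu/(\ell_0d)}.
\]
Together with \eqref{eq:strict} and $\|X_0-X_*\|_F^2=pq$, this proves (i).

\emph{Proof of} (ii). By \eqref{eq:strict} we can choose $\alpha$, independently of $d$, with
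\[
2/\ell(G)<\alpha<2/(\Lambda\ell(H)\ell(K_0))
\]
and such that all values of $I-\alpha G$ are nonsingular. By \Cref{lem:cp,lem:thr}, $\cT_\alpha(W)=\rho W$ for some $\rho>1$ and some real nonzero $W\succeq0$. Put $W_G=(I-\alpha G)W(I-\alpha G)$. Since $\E W_G=\rho W$, the kernel of each value of $W_G$ contains that of $W$. The ranks are equal, so the kernels coincide. Hence there are constants $0<c_2\le1\le c_3$, independent of $d$, with $c_2W\preceq W_G\preceq c_3W$.

Let $V_k=\tr(F_k^TWF_k)$. Then $V_0>0$ outside the proper subspace $\{F_0:WF_0=0\}$. Suppose that $V_k>0$ and condition on the past. By \eqref{eq:lift},
\[
V_{k+1}=(1+z)V_k,\qquad z=y^T(W_G-W)y/V_k,\qquad\E z=(\rho-1)/d.
\]
The matrix $P=F_k^TWF_k/V_k$ is positive semidefinite with trace one. Thus $t=\xi^TP\xi$ lies in $[0,1]$, and
\[
\E t^2=d^{-2}\Big(1+2\sum_{i\ne j}P_{ij}^2\Big)\le3d^{-2}.
\]
From $(c_2-1)t\le z\le(c_3-1)t$ we get $c_2\le1+z\le c_3$ and $|z|\le c_3t$. In particular $V_{k+1}>0$, and Taylor's theorem gives
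\[
\E\ln(1+z)\ge\E z-\frac{\E z^2}{2c_2^2}\ge\frac{\rho-1}d-\frac{3c_3^2}{2c_2^2d^2}.
\]
The right side is positive for large $d$. The increments of $\ln V_k$ are then bounded, and their conditional means are at least a fixed positive number. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, $\liminf k^{-1}\ln V_k>0$ almost surely. Since $V_k\le\|W\|\,\|X_k-X_*\|_F^2$, this proves (ii). Any sufficiently large $d$ serves for both parts.
\end{proof}

\begin{remark}
With $\eta=1$, \Cref{cor:rate} guarantees the decay exponent $\mu(H)\mu(K)/(U(\tau)\ell(H)\ell(K))$. By \Cref{th:robust}(i), no deterministic stepsize sequence improves this guarantee over $\cS_\tau\times\cS$ by more than a factor $5+o(1)$. This holds even if the sequence is chosen with full knowledge of $A$, $B$ and $C$.
\end{remark}

\section{Numerical results}\label{sec:num}
The bounds \eqref{eq:finite} are already close for moderate block sizes. \Cref{tab:1} evaluates them for several sizes that occur in the experiments of \cite{NZ}. The entries come from \eqref{eq:U} and \eqref{eq:Q} and involve no simulation. For blocks of at most $500$ rows, the stepsize range predicted by the product rule becomes valid after division by $3.49$, whatever $B$ and its sampling are. Division by $3.43$ is not always enough.

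\begin{table}[!htb]
\centering
\caption{Bounds on $\Gamma(\tau)$, rounded outwards.}\label{tab:1}
\begin{tabular}{rccc}
\toprule
$\tau$ & admissible $L$ & lower bound $L^2/Q(L)$ & upper bound $U(\tau)$\\
\midrule
10 & 4.59 & 1.95 & 2.07\\
50 & 6.75 & 2.59 & 2.67\\
100 & 7.60 & 2.85 & 2.92\\
500 & 9.47 & 3.43 & 3.49\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
In the stepsize and convergence factor of GRABK, the product $\beta_{\max}^2(A)\beta_{\max}^2(B)$ can be replaced by $g(H)\ell(K)$, at the price of a prefactor $\sqrt{pq}$ in the error bound. For each $H$, no smaller factor than $g(H)$ gives a valid stepsize range for all $K$. Relative to the exact one-sided thresholds, the worst loss for row blocks of size at most $\tau$ is $\frac1\pi\ln(\tau\ln\tau)+O(1)$, and deterministic stepsize sequences recover at most a constant factor of the corresponding rate. Our examples have large dimensions, and we make no claim about typical data. Two questions remain open: the leading constant when both block sizes equal $\tau$, which lies between $2/(3\pi)$ and $1/\pi$, and the corresponding lower bound for adaptive stepsizes.

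\begin{thebibliography}{99}

\bibitem{Bao}
{\sc W.~Bao, Z.~Guo, W.~Li, Y.~Lv, and J.~Wang}, {\em A sketch-and-project method for solving the matrix equation $AXB=C$}, arXiv:2306.03345, 2023.

\bibitem{Cao}
{\sc Y.~Cao}, {\em Counterexamples to the tensorization property of strong data processing inequalities for quantum divergences}, arXiv:2608.13204, 2026.

\bibitem{CL}
{\sc Y.~Cao and J.~Lu}, {\em Tensorization of the strong data processing inequality for quantum chi-square divergences}, Quantum, 3 (2019), p.~199.

\bibitem{DB}
{\sc A.~D\'efossez and F.~Bach}, {\em Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions}, in Proc. AISTATS, 2015.

\bibitem{DS}
{\sc K.~Du and X.-H. Sun}, {\em Pseudoinverse-free randomized block iterative algorithms for consistent and inconsistent linear systems}, arXiv:2011.10353, 2020.

\bibitem{EH}
{\sc D.~E. Evans and R.~H{\o}egh-Krohn}, {\em Spectral properties of positive maps on $C^*$-algebras}, J. London Math. Soc. (2), 17 (1978), pp.~345--355.

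\bibitem{HX}
{\sc D.~Han and J.~Xie}, {\em On pseudoinverse-free randomized methods for linear systems: Unified framework and acceleration}, arXiv:2208.05437, 2022.

\bibitem{Junge}
{\sc M.~Junge}, {\em Embedding of the operator space $OH$ and the logarithmic `little Grothendieck inequality'}, Invent. Math., 161 (2005), pp.~225--286.

\bibitem{KR}
{\sc M.~N. Kolountzakis and Sz.~Gy. R\'ev\'esz}, {\em On a problem of Tur\'an about positive definite functions}, Proc. Amer. Math. Soc., 131 (2003), pp.~3423--3430.

\bibitem{MM}
{\sc R.~Mulayoff and T.~Michaeli}, {\em Exact mean square linear stability analysis for SGD}, in Proc. COLT, 2024; arXiv:2306.07850.

\bibitem{Necoara}
{\sc I.~Necoara}, {\em Faster randomized block Kaczmarz algorithms}, SIAM J. Matrix Anal. Appl., 40 (2019), pp.~1425--1452.

\bibitem{NZ}
{\sc Y.-Q. Niu and B.~Zheng}, {\em On global randomized block Kaczmarz algorithm for solving large-scale matrix equations}, arXiv:2204.13920, 2022.

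\bibitem{Siegel}
{\sc C.~L. Siegel}, {\em \"Uber Gitterpunkte in convexen K\"orpern und ein damit zusammenh\"angendes Extremalproblem}, Acta Math., 65 (1935), pp.~307--323.

\bibitem{SV}
{\sc T.~Strohmer and R.~Vershynin}, {\em A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl., 15 (2009), pp.~262--278.

\bibitem{vDH}
{\sc W.~van Dam and P.~Hayden}, {\em Universal entanglement transformations without communication}, Phys. Rev. A, 67 (2003), p.~060302.

\bibitem{WLQH}
{\sc W.~Wang, D.~Liu, G.~Qu, and M.~E. Hochstenbach}, {\em Deterministic and randomized Kaczmarz methods for $AXB=C$ with applications to color image restoration}, arXiv:2602.03239, 2026.

\bibitem{WZT}
{\sc N.-C. Wu, Y.~Zhou, and Z.~Tian}, {\em On the alternating randomized block Kaczmarz method}, arXiv:2311.00199, 2023.

\end{thebibliography}
\end{document}
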